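\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Ent}{Ent}

\title{Borrowing Strength without Harm: Joint Risk Prediction\\ with Monotone Expected Risk for Every Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint models for several groups are meant to help small groups without hurting anyone, yet more data from one group can worsen predictions for another. We call a learner \emph{harmless} if every group's expected risk is non-increasing in every group's sample size, whatever the $K$ distributions are. For binary outcomes and independent random samples, we convert any learner into a randomized harmless one, for any one of log loss, AUC and accuracy. Relative to the original learner run on a constant fraction of each sample, a group of size $n$ loses $\mathcal{O}(K\log\log n_{\max}/n)$ in log loss, where $n_{\max}$ is the largest sample size. It loses $\mathcal{O}(\sqrt{K\log n/n})$ in accuracy or prevalence-weighted AUC, provided $n_{\max}\le 2^n$. We then determine the price of harmlessness. Suppose that only $J$ of the other groups contribute, that their samples are unlimited, and that they share and together identify the small group's logistic model. Pooling has vanishing regret in this setting. With the dimension unrestricted, the minimax log-loss regret of harmless learners is $(1+o(1))\min\{H/n,\log 2\}$ as $H=\log\binom{K-1}{J}\to\infty$. For the other two criteria it has order $\min\{1,\sqrt{H/n}\}$ when $H\ge\log n$. Finally, if learning parity with noise is hard, no polynomial-time learner can both be harmless and retain the benefit of pooling as $K$ grows.

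\medskip\noindent\textbf{Key words:} algorithmic fairness, joint estimation, monotone learning, negative transfer, under-represented population
\end{abstract}

\section{Introduction}
\subsection{Applied Context}

Clinical risk models are often least accurate for the patients who are rarest in the training data. A common remedy is to fit group-specific models jointly, so that small groups borrow strength from large ones. The Joint Fairness Model (JFM) of Do et al.\ (2022) does this for logistic regression, and was used to predict COVID-19 mortality in four age groups.

Joint fitting exposes each group to everybody else's data. In the second simulation scenario of Do et al.\ (2022), the majority sample is held fixed while the minority sample grows. The majority's area under the ROC curve (AUC) then falls for both methods that use a single coefficient vector. It stays level for the JFM, which is an important part of the case for that method. Shen et al.\ (2024) found a related effect in intensive care records, where adding one hospital's data can lower the AUC at another.

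A group asked to join a shared model would like this favorable behavior to be guaranteed. Recruiting more patients from any group, or admitting a new group, should never make its predictions worse in expectation. The guarantee should need no assumption that the groups are alike, because their similarity is what is in doubt. We ask whether such a guarantee is compatible with borrowing strength, and what it costs.

\subsection{Existing Approaches}

Wang et al.\ (2019) define negative transfer as an increase in an algorithm's risk caused by giving it outside data. Theory for penalized joint estimators controls risk through upper bounds that adapt to the similarity of the groups (Duan and Wang, 2023; Li and Li, 2026). Such bounds do not order the actual risks at two sample sizes. Other work establishes limits on adapting to unknown similarity (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026; Chakraborty and Maity, 2026). Closest to our lower bounds, Mansour et al.\ (2021) show that adapting to an unknown mixture of $K$ sources with $n$ target labels costs $\sqrt{K/n}$, up to logarithms. In those results the cost comes from not knowing which of the available sources to trust. In our setting every available source is trustworthy, and the cost comes from the guarantee itself.

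For a single population, the existence of good learners with monotone risk was asked by Devroye et al.\ (1996) and Viering et al.\ (2019). Pestov (2022) constructed a monotone universally consistent classifier. Bousquet et al.\ (2022), the closest precedent for our algorithms, showed that any classifier can be made monotone in misclassification error. They compete with the original classifier on a constant fraction of the sample, at an added cost of $\mathcal{O}(\sqrt{\log n/n})$. Their method moves along a chain of sample sizes and uses fresh validation data to compare each new fit with the incumbent. Occasional wrong choices are paid for by gradually withdrawing deliberate noise.

Two obstacles arise with several groups. First, a group gains no validation data when other groups grow, so one small sample must support many comparisons. Second, the sample sizes form a lattice, and each fit must be at least as good as all of its predecessors. We keep the idea of deliberate noise but give up pairwise comparison. We arrange for the risk to equal, exactly or to a very small relative error, a quantity that can only improve when more fits become available. To our knowledge this gives the first general conversion that is monotone in all $K$ sample sizes for arbitrary distributions.

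Section~\ref{sec:problem} defines harmlessness. Section~\ref{sec:alg} gives two algorithms that confer it on any learner, including the JFM. Section~\ref{sec:price} determines its statistical price, and Section~\ref{sec:comp} gives a computational lower bound. Section~\ref{sec:con} discusses the findings. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

Group $k\in\{1,\dots,K\}$ has an arbitrary distribution $P_k$ for $Z=(X,Y)\in\mathbb{R}^p\times\{0,1\}$. At the size vector $\bn=(n_1,\dots,n_K)\in\mathbb{N}_0^K$ we observe $n_k$ draws from each $P_k$, all independent. An absent group has $n_k=0$. Inequalities between size vectors are coordinatewise. A \emph{learner} maps the data, together with independent random numbers, to measurable risk scores $\hat f_k:\mathbb{R}^p\to(0,1)$, one for each group. We write $f(1|x)=f(x)$ and $f(0|x)=1-f(x)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

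We consider three criteria. The \emph{log loss} of $f$ in group $k$ is $\E[-\log f(Y|X)]$. For the other two, let $Z,Z'$ be independent draws from $P_k$ and put
\[
\psi_{\rm AUC}(f;Z,Z')=(Y-Y')\sign\{f(X)-f(X')\},\qquad
\psi_{\rm acc}(f;Z,Z')=(2Y-1)\sign\{f(X)-\tfrac12\},
\]
with $\sign 0=0$. We call $\E\psi$ the \emph{skill} of $f$ and take its negative as the loss. If $q_k$ is the prevalence in group $k$ and ties are broken at random, then
\[
\E\psi_{\rm AUC}=4q_k(1-q_k)(\text{AUC}-\tfrac12),\qquad \E\psi_{\rm acc}=2\,\text{accuracy}-1 .
\]
All bounds for AUC are stated on this prevalence-weighted scale. Since $q_k$ does not depend on $\bn$, monotonicity on this scale is the same as monotonicity of the expected AUC. Both kernels take values in $\{-1,0,1\}$, change sign when $f$ is replaced by $1-f$, and vanish for $f\equiv\frac12$.

For a chosen criterion, let $R_k^{\cM}(\bn)$ be the expected loss of learner $\cM$ in group $k$. The \emph{regret} $\cE_k^{\cM}(\bn)$ is this risk minus the loss of the optimal score $\eta_k(x)=P_k(Y=1|X=x)$. We call $\cM$ \emph{harmless} for the criterion if
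\begin{equation}\label{eq:harmless}
R_k^{\cM}(\bn')\le R_k^{\cM}(\bn)\qquad\text{for all }P_1,\dots,P_K,\ \text{all }k,\ \text{and all }\bn\le\bn'.
\end{equation}
There is no error term in \eqref{eq:harmless}. A constant score is harmless, so the task is to combine \eqref{eq:harmless} with accuracy.

Some deliberate inefficiency is unavoidable. Fix $P_2,\dots,P_K$ and regard the other groups' data as random numbers. By \eqref{eq:harmless}, the rule that uses them is at least as good, for every $P_1$, as the rule that does not. If the latter is admissible, the two risks coincide and nothing is ever borrowed.

\section{Algorithms for Harmless Joint Prediction}\label{sec:alg}

Let $\cA$ be any base learner, such as the JFM with cross-validated hyperparameters. We describe the prediction for group 1. The same construction is run for each group in turn.

\subsection{Candidate Fits}

For a size vector $\bmm$, the \emph{candidate} $f_{\bmm}$ is the score that $\cA$ returns for group 1 from the first $m_j$ observations of each group $j$. A \emph{design} consists of
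\begin{itemize}
\item weights $\pi_{\bmm}\ge0$ with $\sum_{\bmm}\pi_{\bmm}\le1$;
\item nested lists $\cL_0\subseteq\cL_1\subseteq\cdots$ of vectors of positive weight, with $\mathbf 0\in\cL_0$ and $\tau_a=\max\{m_1:\bmm\in\cL_a\}<\infty$;
\item strictly increasing validation sample sizes $b_0,b_1,\dots$, of the form required by each algorithm below.
\end{itemize}
The \emph{level} at $\bn$ is the largest $a$ with $\tau_a+b_a\le n_1$. The available candidates are indexed by
\[
B=\{\bmm\in\cL_a:\bmm\le\bn\},
\]
and observations $\tau_a+1,\dots,\tau_a+b_a$ of group 1 are used for validation. If there is no such level, the output is the constant $\frac12$. We write $\pi(B)=\sum_{\bmm\in B}\pi_{\bmm}$.

Call $\bmm$ \emph{dyadic} if each entry is zero or a power of two. If its nonzero entries are $2^{i_1},\dots,2^{i_s}$, its standard weight is
\begin{equation}\label{eq:weights}
\pi^\circ_{\bmm}=2^{-s-1}\binom Ks^{-1}\prod_{j=1}^s\frac1{(i_j+1)(i_j+2)} .
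\end{equation}
These weights sum to at most one. With them, at most $\prod_j\{2+\log_2(1+n_j)\}$ candidates are fitted, which is polylogarithmic in the sample sizes for fixed $K$.

\subsection{Log Loss}

Choose integers $1=N_0<N_1<\cdots$, each dividing the next, and let $b_a=N_a-1$. For a sequence $z$ of observations put $U(z)=\sum_{\bmm\in B}\pi_{\bmm}\prod_i f_{\bmm}(y_i|x_i)$. Define $V_a$ on sequences of length $N_a$ by
\begin{equation}\label{eq:V}
V_0(z)=\tfrac14U(z),\qquad V_{a+1}(z)=\prod_{j=1}^{N_{a+1}/N_a}V_a(z^{[j]})+\tfrac14U(z),
\end{equation}
where the $z^{[j]}$ are the consecutive blocks of length $N_a$. This is an unnormalized form of partition tree weighting (Veness et al., 2013). Expanding the recursion gives
\[
V_a(z)=\sum_{e\in B^{N_a}}w_e\prod_{i=1}^{N_a}f_{e_i}(y_i|x_i),
\]
with nonnegative weights $w_e$ that do not depend on the data. Their sum $v_a$ satisfies $v_0=\pi(B)/4$ and $v_{a+1}=v_a^{N_{a+1}/N_a}+\pi(B)/4$. By induction, $\pi(B)/4\le v_a\le\frac12$.

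Let $V_a^{(i)}$ be the same sum with all factors after the $i$th replaced by one, so that $V_a^{(0)}=v_a$. It can also be computed by recursion \eqref{eq:V}. Given validation observations $Z_1,Z_2,\dots$, define the probability forecast
\[
Q_i(y|x)=V_a^{(i)}(Z_1,\dots,Z_{i-1},(x,y))\big/V_a^{(i-1)}(Z_1,\dots,Z_{i-1}).
\]
Algorithm~\ref{alg:log} uses one of these forecasts at random, as in progressive mixtures (Barron, 1987; Catoni, 2004). It then adds just enough noise to undo the normalization by $v_a$.

\begin{algorithm}[ht]
\caption{Harmless prediction for log loss}\label{alg:log}
\begin{algorithmic}[1]
\State Draw $I$ uniformly from $\{1,\dots,N_a\}$ and $\xi$ uniformly from $\{-1,1\}$. Put $Q(x)=Q_I(1|x)$.
\State Define $\lambda(x)\ge0$ by $\cosh\lambda(x)=1+\dfrac{v_a^{-2/N_a}-1}{2Q(x)\{1-Q(x)\}}$.
\State \textbf{Output} $\hat f(x)=\expit\{\logit Q(x)+\xi\lambda(x)\}$.
\end{algorithmic}
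\end{algorithm}

\begin{thm}\label{thm:log}
For every base learner and design, the learner $\cM$ given by Algorithm~\ref{alg:log} is harmless for log loss, and
\[
R_1^{\cM}(\bn)\le R_1^{\cA}(\bmm)+\frac{\log(4/\pi_{\bmm})}{N_a}\qquad\text{for all }\bmm\in B.
\]
In particular, there is a harmless $\cM$ such that, for all distributions, all $k$ and $\bn$, and all dyadic $\bmm\le\bn$ with $m_k\le n_k/3$,
\begin{equation}\label{eq:logbound}
R_k^{\cM}(\bn)\le R_k^{\cA}(\bmm)+\frac{3\log(4/\pi^\circ_{\bmm})}{n_k+1}.
\end{equation}
\end{thm}
Proof: See Appendix 1.

The last numerator is at most $CK\log\log(16+\max_jn_j)$. It is smaller for candidates that use few groups, such as the group-separate fit.

\subsection{AUC and Accuracy}

For these criteria noise cannot add a prescribed amount of loss. It can only multiply an unknown skill by a chosen factor. Algorithm~\ref{alg:skill} therefore computes a lower confidence bound $t$ for the best available skill, and then delivers an expected skill of almost exactly $t$. It does so through the hitting time of a random walk, whose mean is nearly proportional to the reciprocal of the unknown skill.

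Choose a non-decreasing sequence $h_a$ such that $\pi_{\bmm}\ge e^{-h_a}$ on $\cL_a$, and put
\[
\varepsilon_a=2^{-a},\qquad N_a=2\cdot4^a\lceil 7+2a+3h_a\rceil,\qquad b_a=6N_a .
\]
Split the validation sample into three batches of $N_a$ disjoint pairs. The sign correction in the last step is taken from Bousquet et al.\ (2022).

\begin{algorithm}[ht]
\caption{Harmless prediction for AUC or accuracy}\label{alg:skill}
\begin{algorithmic}[1]
\State For $\bmm\in B$, let $\hat\alpha_{\bmm}$ be the mean of $\psi(f_{\bmm};\cdot)$ over batch 1.
\State Let $\hat\bmm$ maximize $|\hat\alpha_{\bmm}|$, and put $t=|\hat\alpha_{\hat\bmm}|-3\varepsilon_a$.
\If{$t\ge\varepsilon_a$}
\State Form the partial sums $S_i$ of $\sign(\hat\alpha_{\hat\bmm})\,\psi(f_{\hat\bmm};\cdot)$ over batch 2.
\State Let $T$ be the first $i$ with $S_i=N_at$, or $N_a$ if there is none.
\State Select $\hat\bmm$ with probability $T/N_a$, and otherwise select nothing.
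\Else
\State Select at most one index, choosing $\bmm\in B$ with probability $\pi_{\bmm}/10$.
\EndIf
\State Keep the selection with probability $\kappa=\exp[-\varepsilon_a\{2-\pi(B)\}]$.
\State If no index remains, \textbf{output} $\frac12$. If $\bmm$ remains, \textbf{output} $f_{\bmm}$, $1-f_{\bmm}$ or $\frac12$ according as the sum of $\psi(f_{\bmm};\cdot)$ over batch 3 is positive, negative or zero.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:skill}
Fix AUC or accuracy as the criterion. For every base learner and every design as above, the learner $\cM$ given by Algorithm~\ref{alg:skill} is harmless. At level $a$ it satisfies $R_1^{\cM}(\bn)\le R_1^{\cA}(\bmm)+8\varepsilon_a$ for all $\bmm\in B$. In particular, there is a harmless $\cM$ such that, for all distributions, all $k$ and $\bn$, and all dyadic $\bmm\le\bn$ with $m_k\le n_k/56$ and $\max_jm_j\le2^{n_k}$,
\begin{equation}\label{eq:skillbound}
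R_k^{\cM}(\bn)\le R_k^{\cA}(\bmm)+C\sqrt{\frac{K\log(n_k+2)}{n_k+1}}.
\end{equation}
\end{thm}
Proof: See Appendix 2.

Neither added cost depends on the number of features. For $K=1$ and accuracy, \eqref{eq:skillbound} has the rate of Bousquet et al.\ (2022).

\section{The Statistical Price of Harmlessness}\label{sec:price}

Both added costs grow with $K$. We now show that this is necessary even under the conditions most favorable to borrowing.

For a nonempty $S\subseteq\{2,\dots,K\}$ and $\Lambda\ge1$, let $\cC(S,\Lambda)$ be the set of $(P_1,\dots,P_K)$ satisfying the following two assumptions. Covariates are row vectors.

\begin{assump}
There is a $\bb$ with $\|\bb\|_2\le\Lambda$ such that, in every group $k\in\{1\}\cup S$, $\eta_k(X)=\expit(X\bb)$ and $\|X\|_2\le\Lambda$ almost surely.
\end{assump}
\begin{assump}
The average information matrix $|S|^{-1}\sum_{k\in S}\E_k[\eta_k(X)\{1-\eta_k(X)\}X^TX]$ has smallest eigenvalue at least $1/\Lambda$.
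\end{assump}

Let $\bn_S$ give $n\ge1$ observations to group 1, $m\ge1$ observations to each group in $S$, and none to the rest. Every group that is present follows the same model, so pooling works.

\begin{prop}\label{prop:pool}
On $\cC(S,\Lambda)$, logistic regression fitted to the groups in $S$ by averaged projected stochastic gradient descent has log-loss regret at most $2\Lambda^7/\sqrt m$ in group 1. Its regret for AUC and for accuracy is at most $4\Lambda^{7/2}m^{-1/4}$.
\end{prop}
Proof: See Appendix 3.

For $1\le J\le K-2$, define the \emph{price of harmlessness} by
\[
\Delta(n,J,K)=\sup_{p,\Lambda}\ \lim_{m\to\infty}\ \inf_{\cM\text{ harmless}}\ \max_{|S|=J}\ \sup_{\cC(S,\Lambda)}\ \cE_1^{\cM}(\bn_S).
\]
The limit exists by \eqref{eq:harmless}. Without the restriction to harmless learners, this quantity would be zero by Proposition~\ref{prop:pool}.

\begin{thm}\label{thm:price}
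Let $n\ge1$, $1\le J\le K-2$ and $H=\log\binom{K-1}{J}$.
\begin{enumerate}
\item[(a)] For log loss,
\[
\frac1{16}\min\Big\{\frac Hn,\log2\Big\}\le\Delta(n,J,K)\le\min\Big\{\frac{H+\log8}{n+1},\log2\Big\}.
\]
As $H\to\infty$, uniformly in $n$,
\[
\Delta(n,J,K)=(1+o(1))\min\{H/n,\log2\}.
\]
\item[(b)] For AUC and accuracy,
\[
c\min\Big\{1,\sqrt{H/n}\Big\}\le\Delta(n,J,K)\le C\min\Big\{1,\sqrt{(H+\log n)/n}\Big\}.
\]
\item[(c)] Let $K=2J+1$, $p=J$ and $\Lambda=6J$. For every $m$, the worst-case regret of a harmless learner at $\bn_S$, over $|S|=J$ and $\cC(S,\Lambda)$, is at least $c\min\{1,p/n\}$ for log loss. It is at least $c\min\{1,\sqrt{p/n}\}$ for AUC and accuracy.
\end{enumerate}
\end{thm}
Proof: See Appendix 3.

When half of the other groups contribute, $H\sim K\log2$. For $n\ge K$, each potential participant then costs the small group asymptotically $(\log 2)/n$ in log loss, whether or not it takes part. The reason is that the absent groups might join later and disagree with the present ones. Once all have joined, the learner cannot tell which groups came first, and it must be as good as it would have been with any subset. Part (c) shows that about twice as many groups as features suffice to force the familiar rates of a group-separate fit.

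The double logarithm in \eqref{eq:logbound} is also necessary for general base learners, already when $K=2$. This is shown at the end of Appendix 3.

\section{The Computational Price of Harmlessness}\label{sec:comp}

Our algorithms may fit a number of candidates that is exponential in $K$. Polynomial time is impossible under the standard assumption that learning parity with noise is hard (Blum et al., 1993).

\begin{assump}\label{as:lpn}
Fix any $\nu\in(0,\frac12)$. Let $s,w_1,w_2,\dots$ be independent and uniform on $\mathbb{F}_2^J$, and let $o_l$ be $\langle w_l,s\rangle$ flipped independently with probability $\nu$. Every randomized polynomial-time algorithm has advantage $o(1)$, as $J\to\infty$, in distinguishing polynomially many pairs $(w_l,o_l)$ from pairs in which the $o_l$ are independent fair bits.
\end{assump}

A polynomial-time learner is a single algorithm, for all $K$ and $p$, whose training and prediction times are polynomial in the size of its input.

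\begin{thm}\label{thm:hard}
Suppose Assumption~\ref{as:lpn} holds. Fix one of the three criteria, an integer $d\ge3$, a polynomial sample size $m=m(J)$, and a polynomial-time learner $\cM$. Put
\[
K=2J+1,\qquad n=J^{d-1},\qquad p=J^d(J+1),\qquad\Lambda=11p^2.
\]
For all large $J$ there are a set $S$ of $J$ groups and distributions in $\cC(S,\Lambda)$ for which at least one of the following holds:
\begin{enumerate}
\item[(i)] $\cE_1^{\cM}(\bn_S)\ge1/16$;
\item[(ii)] adding $m$ observations from each remaining group raises the risk of group 1 by at least $1/16$.
\end{enumerate}
\end{thm}
Proof: See Appendix 4.

Take $m=\Lambda^{15}$. Pooled logistic regression then has regret $o(1)$ at $\bn_S$, and so do the harmless learners constructed for Theorem~\ref{thm:price}. A polynomial-time harmless learner has regret at least $1/16$, even though $n\ge p^{1-\epsilon}$ for any fixed $\epsilon>0$ once $d$ and $J$ are large. The theorem covers the JFM with any polynomial-time rule for fitting and tuning.

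\section{Conclusions and Discussion}\label{sec:con}

The absence of harm that Do et al.\ (2022) observed in simulation can be made an exact guarantee. It holds for every group and every increase in sample size, with no assumption relating the groups. With a few groups, as in an analysis by age band, the added risk is free of the dimension and few refits are needed. With many groups, as in an analysis by molecular subtype or hospital, the guarantee is expensive in the worst case, and the smallest groups pay the most.

The results have several limits. Harmlessness concerns expected risk, so a particular fitted model can still be worse than its predecessor. It does not imply parity between groups. Our learners are randomized, protect one criterion at a time, and need not return a logistic model. The lower bounds use groups with different covariate distributions, and the sharp constant uses a dimension of $\binom{K-1}{J}$. We have not determined the price when all groups share one covariate distribution, or whether the term $\log n$ in Theorem~\ref{thm:price}(b) is needed.

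\section*{Appendix 1: Proof of Theorem~\ref{thm:log}}

In this appendix and the next, define all candidates on one probability space, using an infinite sample from each group and a separate random seed for each $\bmm$. Candidates in $\cL_a$ use only the first $\tau_a$ observations of group 1. When computing risks, we may therefore replace the validation sample by draws from $P_1$ that are independent of all candidates. The risk then depends on $\bn$ only through $(a,B)$. Increasing one coordinate of $\bn$ by one raises $a$ by at most one and can only enlarge $B$.

\emph{An exact formula for the risk.} The log loss of $\expit u$ at outcome $y$ is $\log(1+e^u)-yu$. With $Q=\expit u$,
\[
(1+e^{u+\lambda})(1+e^{u-\lambda})=(1+e^u)^2\{1+2Q(1-Q)(\cosh\lambda-1)\}.
\]
By the choice of $\lambda$, the factor in braces equals $v_a^{-2/N_a}$. Averaged over $\xi$, the noise thus adds exactly $-N_a^{-1}\log v_a$ to the loss, for both outcomes. The forecast $Q_i$ depends only on the candidates and on $Z_1,\dots,Z_{i-1}$, so $Z_i$ can serve as its test observation. The product of the forecasts telescopes to $V_a/v_a$. Hence
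\begin{equation}\label{eq:identity}
R_1^{\cM}(\bn)=\frac1{N_a}\E\Big[-\sum_{i=1}^{N_a}\log Q_i(Y_i|X_i)-\log v_a\Big]
=\frac1{N_a}\E\big[-\log V_a(Z_1,\dots,Z_{N_a})\big].
\end{equation}
Since $0<V_a\le1$, the expectation is well defined in $[0,\infty]$.

\emph{Harmlessness.} Enlarging $B$ increases $U$ pointwise. By induction it increases $V_a$, and so it cannot increase \eqref{eq:identity}. For fixed $B$, \eqref{eq:V} gives $-\log V_{a+1}(z)\le-\sum_j\log V_a(z^{[j]})$. The $N_{a+1}/N_a$ terms have equal expectations, so \eqref{eq:identity} is non-increasing in $a$.

\emph{Accuracy.} For $\bmm\in B$ we have $V_a(z)\ge\frac14\pi_{\bmm}\prod_if_{\bmm}(y_i|x_i)$. Substituting in \eqref{eq:identity} gives the first bound. For \eqref{eq:logbound}, use the standard weights, $N_a=2^a$, and $\cL_a=\{\bmm\text{ dyadic}:m_1<2^a\}$. Level 0 is always available. At level $a$ we have $n_1<\tau_{a+1}+b_{a+1}=3\cdot2^a-1$. Hence $N_a>(n_1+1)/3$, and every dyadic $\bmm\le\bn$ with $m_1\le n_1/3$ lies in $B$. \hfill$\square$

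\section*{Appendix 2: Proof of Theorem~\ref{thm:skill}}

Condition on all candidates, and let $\alpha_{\bmm}$ be the skill of $f_{\bmm}$. At level $a$ write
\[
N=N_a,\qquad\varepsilon=\varepsilon_a,\qquad\omega=e^{-h_a},\qquad\delta=\varepsilon^2\omega^3/1000 .
\]
The definition of $N$ gives $e^{-N\varepsilon^2/2}\le\delta$. Also $|\cL_a|\le1/\omega$.

\emph{Step 1: the sign correction.} If $\bmm$ reaches the last step, the expected skill of the output is $g_{\bmm}=\alpha_{\bmm}\E\sign W$, where $W$ is the sum over batch 3. We claim that $g_{\bmm}$ is non-decreasing in $N$ and that
\begin{equation}\label{eq:g}
0\le g_{\bmm}\le|\alpha_{\bmm}|,\qquad g_{\bmm}\ge|\alpha_{\bmm}|\big(1-2e^{-N\alpha_{\bmm}^2/2}\big).
\end{equation}
By symmetry we may assume $\alpha_{\bmm}>0$. The summands lie in $\{-1,0,1\}$, and $1$ is more likely than $-1$. So any sequence with positive sum is at least as likely as its negative, and a sequence with zero sum is exactly as likely as its negative. Therefore $\E\sign W$ is the total variation distance between the law of the $N$ summands and the law of their negatives. This distance is nonnegative and non-decreasing in $N$. The last bound in \eqref{eq:g} is Hoeffding's inequality.

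\emph{Step 2: delivering the promised skill.} Put $\alpha^*=\max_B|\alpha_{\bmm}|$ and $g^*=\max_Bg_{\bmm}$. Let $r$ be the expected skill given batch 1, with the thinning by $\kappa$ omitted. Then $0\le r\le g^*$, and the expected skill of the algorithm is $\kappa\,\E r$. Say that batch 1 \emph{passes} if $t\ge\varepsilon$, and define
\[
\rho=t\ \text{ if it passes},\qquad \rho=\frac1{10}\sum_{\bmm\in B}\pi_{\bmm}g_{\bmm}\ \text{ otherwise}.
\]
Let $G$ be the event that $|\hat\alpha_{\bmm}-\alpha_{\bmm}|\le\varepsilon$ for all $\bmm\in\cL_a$. By Hoeffding's inequality,
\begin{equation}\label{eq:G}
P(G^c)\le2\delta/\omega=\varepsilon^2\omega^2/500,\qquad\text{and on }G,\quad \alpha^*-4\varepsilon\le t\le\alpha^*-2\varepsilon .
\end{equation}
We claim that, on $G$,
\begin{equation}\label{eq:deliver}
(1-4\delta/\varepsilon)\rho\le r\le\rho .
\end{equation}
If batch 1 fails, then $r=\rho$. If it passes, the sign of $\hat\alpha_{\hat\bmm}$ is correct, and the walk $S_i$ has drift $\alpha=|\alpha_{\hat\bmm}|\ge t+2\varepsilon$. The target $Nt$ is a positive integer and the walk cannot jump over it. Hence $S_T\le Nt$, with equality unless $S_N<Nt$. That event has probability at most $e^{-2N\varepsilon^2}\le\delta$, and always $S_T\ge Nt-2N$. Wald's identity for the bounded stopping time $T$ gives
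\[
t-2\delta\le\frac{\E S_T}{N}=\frac{\alpha\,\E T}{N}\le t .
\]
The batches are independent, so $r=g_{\hat\bmm}\,\E T/N$. By \eqref{eq:g}, $1-2\delta\le g_{\hat\bmm}/\alpha\le1$. Thus $t-4\delta\le r\le t$, which proves \eqref{eq:deliver} because $t\ge\varepsilon$.

It follows that $r\ge\min\{\varepsilon/2,\ \omega g^*/10\}\ge\varepsilon\omega g^*/10$ on $G$. Since $P(G)\ge\frac12$,
\begin{equation}\label{eq:floor}
\E r\ge\varepsilon\omega g^*/20 .
\end{equation}
This bound turns absolute errors into relative ones, however small the skills are.

\emph{Step 3: comparing two states.} Let $(a',B')\ne(a,B)$ with $a'\in\{a,a+1\}$ and $B'\supseteq B$, and mark its quantities with primes. Use the same batch 1 if $a'=a$, and an independent one otherwise. On $G\cap G'$ we have $t'\ge t$. This is immediate if $a'=a$. If $a'=a+1$, then \eqref{eq:G} gives $t'\ge\alpha^*-4\varepsilon'=\alpha^*-2\varepsilon\ge t$.

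Next, $\rho'\ge\rho$ on $G\cap G'$. There are three cases.
\begin{itemize}
\item If the first state passes, so does the second, and $\rho'=t'\ge t=\rho$.
\item If only the second passes, then $\alpha^*<5\varepsilon$ by \eqref{eq:G}. So $\rho\le\alpha^*/10\le\varepsilon/2\le\varepsilon'\le\rho'$.
\item If neither passes, the claim follows from $B'\supseteq B$ and Step 1.
\end{itemize}
Now $\varepsilon'\le\varepsilon$ and $\omega'\le\omega$. Hence $4\delta'/\varepsilon'\le\varepsilon\omega/250$, and $G\cap G'$ fails with probability at most $\varepsilon^2\omega^2/250$. By \eqref{eq:deliver}, \eqref{eq:floor} and $r'\ge0$,
\[
\E r'\ge\Big(1-\frac{\varepsilon\omega}{250}\Big)\Big(\E r-\frac{\varepsilon^2\omega^2}{250}g^*\Big)
\ge\Big(1-\frac{\varepsilon\omega}{250}\Big)\Big(1-\frac{20\varepsilon\omega}{250}\Big)\E r
\ge\Big(1-\frac{\varepsilon\omega}{10}\Big)\E r .
\]
If $a'=a$, then $\pi(B')-\pi(B)\ge\omega$, so $\kappa'/\kappa\ge e^{\varepsilon\omega}$. If $a'=a+1$, then $\log(\kappa'/\kappa)\ge\frac\varepsilon2\{2-\pi(B)\}\ge\varepsilon/2$. In both cases $\kappa'/\kappa\ge1+\varepsilon\omega/2$. Since $(1+x/2)(1-x/10)\ge1$ on $[0,1]$, we obtain $\kappa'\E r'\ge\kappa\E r$.

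The expected skill is nonnegative at every level and is zero before level 0. Averaging over the candidates proves harmlessness.

\emph{Step 4: accuracy.} On $G$ we have $r\ge\alpha^*-5\varepsilon$, whether or not batch 1 passes. Hence $\E r\ge\alpha^*-6\varepsilon$. As $\kappa\ge1-2\varepsilon$, it follows that $\kappa\E r\ge\alpha^*-8\varepsilon$. Averaging over the candidates gives the first bound of the theorem.

For \eqref{eq:skillbound}, use the standard weights and put
\[
x_a=2^{a+1}K,\qquad h_a=40K\log x_a,\qquad \cL_a=\{\bmm\text{ dyadic}:\pi^\circ_{\bmm}\ge e^{-h_a},\ m_1\le N_a\}.
\]
Then $x_a\le N_a\le30\cdot4^ah_a\le300x_a^3$ and $N_{a+1}\le8N_a$. At level $a$,
\[
N_a\le n_1<7N_{a+1}\le56N_a .
\]
If $\bmm$ is dyadic and $\max_jm_j\le2^{n_1}$, then \eqref{eq:weights} and $x_a\ge2$ give
\[
\log(1/\pi^\circ_{\bmm})\le2K\log\{3(n_1+2)\}\le2K\log(54000\,x_a^3)\le h_a .
\]
So every $\bmm$ allowed in the theorem lies in $B$. Also $\varepsilon_a^2\le30h_a/N_a\le CK(\log n_1)/n_1$, which gives \eqref{eq:skillbound}. If no level is available, then $n_1<7N_0\le CK\log(2K)$. In that case the last term of \eqref{eq:skillbound} exceeds one for a suitable constant, and the bound is trivial. \hfill$\square$

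\section*{Appendix 3: Proofs for Section~\ref{sec:price}}

For AUC and accuracy, the regret of a score $f$ has the form
\begin{equation}\label{eq:regret}
\E\big[\,|D|-D\sign\hat D\,\big].
\end{equation}
For AUC, $D=\eta(X)-\eta(X')$ and $\hat D=f(X)-f(X')$. For accuracy, $D=2\eta(X)-1$ and $\hat D=2f(X)-1$. The integrand is at most $2|D-\hat D|$, so \eqref{eq:regret} is at most $4\E|f(X)-\eta(X)|$. By the inequalities of Pinsker and Jensen, every learner satisfies
\begin{equation}\label{eq:pinsker}
(\text{regret for AUC or accuracy})^2\le8\times(\text{regret for log loss}).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:pool}}

Let $F(\mathbf b)$ be the log-loss regret of the coefficient vector $\mathbf b$, averaged over the groups in $S$. Start at zero and take $m$ stochastic gradient steps of size $m^{-1/2}$, projecting onto the ball of radius $\Lambda$. Each step averages the gradients of one new observation from each group in $S$. For a convex objective, a ball of radius $\Lambda$ and gradients of norm at most $\Lambda$, the averaged iterate satisfies $\E F(\hat\bb)\le\Lambda^2/\sqrt m$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1).

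Put $u=\|\mathbf b-\bb\|_2\le2\Lambda$. Since $\expit'(x+y)\ge e^{-|y|}\expit'(x)$, Taylor's formula gives $F(\mathbf b)\ge u^2/(2e\Lambda)$ for $u\le1/\Lambda$. For larger $u$, convexity gives $F(\mathbf b)\ge u/(2e\Lambda^2)$. In both cases $F(\mathbf b)\ge u^2/(4e\Lambda^3)$. The log-loss regret in group 1 is at most $\Lambda^2u^2/8\le2\Lambda^5F(\mathbf b)$. This proves the first claim, and \eqref{eq:pinsker} gives the second. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:price}}

\emph{Upper bounds.} Let $\cA$ be the pooled fit of Proposition~\ref{prop:pool}, returning $\frac12$ when it has no data. For each $S$ of size $J$, give weight $e^{-H}/2$ to the vector with entries $m$ on $S$ and zero elsewhere. Give weight $\frac12$ to $\mathbf 0$. Let every list consist of all these vectors, so that $\tau_a=0$. Predict $\frac12$ for the groups other than group 1.

For log loss take $N_a=2^{a-1}(n+1)$ for $a\ge1$. At $\bn_S$ the level is 1, and Theorem~\ref{thm:log} bounds the regret by $(H+\log8)/(n+1)+2\Lambda^7/\sqrt m$.

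For the other criteria take $h_a=H+\log2$. At level $a$ we have $6N_a\le n<6N_{a+1}$. Hence $a\le\log n$ and $\varepsilon_a^2\le C(H+\log n)/n$, and Theorem~\ref{thm:skill} applies. If no level is available, then $n\le CH$ and the bound is trivial.

Now let $m\to\infty$. The constant score $\frac12$ supplies the remaining bounds, $\log2$ and $1$.

\emph{Reduction for the lower bounds.} Let $p=\binom{K-1}{J}$, and index the coordinates by the $J$-subsets $A$ of $\{2,\dots,K\}$, with unit vectors $e_A$. In group $k\ge2$, let $X$ be uniform on $\{e_A:k\notin A\}\cup\{\mathbf 1\}$, where $\mathbf 1$ is the vector of ones. Let $\eta_k(e_A)=\frac12$ and $\eta_k(\mathbf 1)=\expit(1)$.

For every $J$-subset $S$, all groups in $S$ follow the logistic model with $\bb=e_S$. Each $A\ne S$ omits some member of $S$. So the covariates of these groups include $\mathbf 1$ and every $e_A$ with $A\neq S$. These vectors span $\mathbb{R}^p$, and the average information matrix is positive definite.

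Let $r=\lfloor\log_2p\rfloor\ge1$, so that $r\log 2\ge\max\{H/2,\ H-\log2\}$. Choose distinct $J$-subsets $S_s$ for $s\in\mathbb{F}_2^r$. For $w\in\mathbb{F}_2^r$, let the vector $x_w$ have coordinate $(-1)^{\langle w,s\rangle}$ at $S_s$ for each $s$, and zero elsewhere. We will choose a finitely supported law for $X$ in group 1 that does not depend on $s$. Let $P_1^s$ be the logistic model with this law and $\bb=e_{S_s}$. For some finite $\Lambda$ and all $s$, we have $(P_1^s,P_2,\dots,P_K)\in\cC(S_s,\Lambda)$. Under these distributions, harmlessness gives
\begin{equation}\label{eq:reduction}
\cE_1^{\cM}(\bn_{S_s})\ge\cE_1^{\cM}(n,m,\dots,m).
\end{equation}
On the right, the law of the outside data does not depend on $s$. It therefore suffices to take $s$ uniform and bound the average regret of any randomized rule that sees only $n$ draws from $P_1^s$. This is a problem of the type studied in aggregation theory (Tsybakov, 2003).

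\emph{Lower bound in (a).} With probability $q$ let $X=\theta x_w$ with $w$ uniform, and otherwise let $X=0$. The log odds at $\theta x_w$ are $\theta(-1)^{\langle w,s\rangle}$. Let $W\sim\text{Binomial}(n,q)$ count the nonzero training covariates. Reveal their indices $w$ and parities $\langle w,s\rangle$ to the learner, which can only help it.

A new uniform $w$ lies outside the span of the revealed indices with probability at least $(1-2^{W-r})_+$. Its parity is then conditionally uniform, and so is its outcome. Any prediction therefore has conditional expected loss at least $\log2$, while the optimal loss is $\Ent(\expit\theta)$, where $\Ent$ is the binary entropy. Conditional regret is nonnegative in all other cases. The average regret is thus at least
\begin{equation}\label{eq:parity}
q\,\{\log2-\Ent(\expit\theta)\}\,\E(1-2^{W-r})_+ .
\end{equation}
Since $\Delta$ is a supremum over $\Lambda$, we may let $\theta\to\infty$, which removes the entropy term.

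Take $q=\min\{1,r/(2n)\}$. Markov's inequality gives $P(W\le r-1)\ge\frac12$, so $\Delta\ge q(\log2)/4\ge\frac1{16}\min\{H/n,\log2\}$.

For large $r$, take $q=\min\{1,(r-r^{2/3})/n\}$ instead. Chebyshev's inequality gives $P(W>r-r^{2/3}/2)\le4r^{-1/3}$. The expectation in \eqref{eq:parity} therefore tends to one uniformly in $n$, and
\[
\Delta\ge(1-o(1))\min\{1,r/n\}\log2=(1-o(1))\min\{H/n,\log2\}.
\]

\emph{Lower bound in (b).} Let $X=\theta\zeta x_w$, where $\zeta$ is a uniform sign and $w$ is the $i$th unit vector of $\mathbb{F}_2^r$ with $i$ uniform. Take $\theta=\min\{1,\sqrt{r/(2n)}\}$. Then
\[
\eta_1(X)=\tfrac12\{1+\gamma\zeta(-1)^{s_i}\},\qquad\gamma=\tanh(\theta/2)\in[\theta/3,\theta/2].
\]
We use Assouad's argument. Fix the test covariates in \eqref{eq:regret}. Flipping the one or two coordinates of $s$ that they involve reverses the sign of $D$. The two laws of the training sample have Kullback--Leibler divergence at most $n(2/r)\gamma\theta\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. Averaged over the two values of $s$, the expectation of $D\sign\hat D$ is therefore at most $|D|/2$. The average regret is at least $\E|D|/2\ge\gamma/4\ge\theta/12$, as required.

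\emph{Part (c).} Label the other groups by $(i,b)\in\{1,\dots,J\}\times\mathbb{F}_2$. In group $(i,b)$ let $X=e_i$, with log odds $\theta(-1)^b$. In group 1 let $X=\zeta e_i$ with $i$ and $\zeta$ uniform, and let $\beta_i=\theta(-1)^{s_i}$. Take $\theta$ as in (b) with $r=J$, and put $S_s=\{(i,s_i):1\le i\le J\}$. These distributions lie in $\cC(S_s,6J)$, because $\expit'(\theta)\ge1/6$. The argument for (b) bounds the average regret at $(n,m,\dots,m)$ below by $\theta/12$ for AUC and accuracy. By \eqref{eq:pinsker}, it is at least $\theta^2/1152$ for log loss. Now apply \eqref{eq:reduction}. \hfill$\square$

\emph{The double logarithm.} Let $K=2$ and fix $P_2$. Enumerate the $2^r$ laws $P_1^s$ used in (a), with $\theta=1$ and $q=\min\{1,r/(2n)\}$. Let $\cA$ return the optimal score for the $i$th law whenever $n_2=2^i$, for $1\le i\le2^r$. A harmless $\cM$ is no better at any of these sizes than at $n_2=2^{2^r}$. By \eqref{eq:parity}, for some $i$ its log-loss risk at $(n,2^i)$ under the $i$th law exceeds that of $\cA$ by at least $c\min\{1,r/n\}$. Here $r\ge\log_2\log_2n_2$.

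\section*{Appendix 4: Proof of Theorem~\ref{thm:hard}}

\emph{The distributions.} Put $L=J^d$, and take $w_1,\dots,w_L,s\in\mathbb{F}_2^J$. Index the $p$ coordinates by $(l,i)$ with $1\le l\le L$ and $0\le i\le J$. Define
\[
\beta^s_{l,i}=(\log3)(-1)^{w_{l1}s_1+\cdots+w_{li}s_i}.
\]
Label the other groups by $(i,b)\in\{1,\dots,J\}\times\mathbb{F}_2$. In group $(i,b)$, draw $l$ uniformly and then, with equal probability, take either
\[
X=e_{l,0},\ \ Y\sim\text{Bernoulli}(\tfrac34),\qquad\text{or}\qquad
X=e_{l,i}-(-1)^{w_{li}b}e_{l,i-1},\ \ Y\sim\text{Bernoulli}(\tfrac12).
\]
These laws do not depend on $s$. In group 1 let $X=\zeta e_{l,J}$, with $l$ and the sign $\zeta$ uniform, and let $Y$ follow the logistic model with coefficients $\bb^s$. Every group in $S_s=\{(i,s_i):1\le i\le J\}$ follows the same model.

To check Assumption 2, take $u\in\mathbb{R}^p$ and put
\[
E_l=u_{l,0}^2+\sum_{i=1}^J\{u_{l,i}-(-1)^{w_{li}s_i}u_{l,i-1}\}^2 .
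\]
The quadratic form of the average information matrix is at least $3\sum_lE_l/(32LJ)$. Telescoping and the Cauchy--Schwarz inequality give $u_{l,i}^2\le(J+1)E_l$. The form is therefore at least $3\|u\|_2^2/\{32LJ(J+1)^2\}\ge\|u\|_2^2/(11p^2)$. The norm bounds are immediate, so the distributions lie in $\cC(S_s,\Lambda)$.

It suffices to find $(w_1,\dots,w_L,s)$ for which $\cE_1^{\cM}(n,m,\dots,m)\ge\frac18$. This regret is the sum of the regret in (i) and the increase in (ii).

\emph{The distinguisher.} Put $\nu=1/(1+3^d)$, and suppose we are given $L$ pairs $(w_l,o_l)$ as in Assumption~\ref{as:lpn}. The data of the other groups can be generated from the $w_l$ alone.

Group 1 needs independent outcomes when an index $l$ repeats. We obtain them by post-processing a randomized response, as in Kairouz et al.\ (2015). Let $\mu_0$ and $\mu_1$ be the laws of $d$ independent Bernoulli$(\frac34)$ and Bernoulli$(\frac14)$ variables. Their likelihood ratio lies in $[3^{-d},3^d]$, so
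\[
\tilde\mu_b=\frac{(1-\nu)\mu_b-\nu\mu_{1-b}}{1-2\nu},\qquad b=0,1,
\]
are probability distributions. They satisfy $(1-\nu)\tilde\mu_b+\nu\tilde\mu_{1-b}=\mu_b$ and $\tilde\mu_0+\tilde\mu_1=\mu_0+\mu_1$.

For each $l$, draw a vector from $\tilde\mu_{o_l}$. Draw $n+2$ independent pairs $(l,\zeta)$. Use successive entries of the $l$th vector as the outcomes for successive occurrences of $l$, flipping the outcome when $\zeta=-1$. Abort if some index occurs more than $d$ times. This has probability at most $L\{(n+2)/L\}^{d+1}=\mathcal{O}(1/J)$.

Train $\cM$ on the first $n$ observations and the outside data, and call the last two observations $Z,Z'$. Let $\Phi=\psi(\hat f_1;Z,Z')$ for AUC or accuracy, and $\Phi=2\hat f_1(Y|X)-1$ for log loss. Set $\Phi=0$ after an abort. Accept with probability $(1+\Phi)/2$. The procedure runs in polynomial time, with exponentially small error in sampling from rational probabilities.

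Suppose the $o_l$ are fair bits. With probability $1-\mathcal{O}(1/J)$, the two test indices are distinct and absent from the training sample. Their outcomes are then fair bits, independent of each other, of the covariates and of $\hat f_1$. Hence $\E\Phi=\mathcal{O}(1/J)$.

Suppose the $o_l$ are noisy parities. Given $(w_1,\dots,w_L,s)$, the outcome vectors are independent with laws $\mu_{\langle w_l,s\rangle}$. Apart from the abort event, the simulated observations are thus independent draws from the distributions above. By Assumption~\ref{as:lpn}, $\E\Phi=o(1)$ in this case too.

For AUC and accuracy, the skill of $\cM$ averaged over $(w_1,\dots,w_L,s)$ is therefore $o(1)$, while the optimal skills are $\frac14$ and $\frac12$. For log loss, Jensen's inequality gives an average risk of at least $-\log\E\hat f_1(Y|X)=\log2-o(1)$, while the optimal loss is $\Ent(\frac14)<\log2-0.13$. In each case the average regret exceeds $\frac18$ for large $J$, so some choice of $(w_1,\dots,w_L,s)$ has regret at least $\frac18$. \hfill$\square$

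\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer.

Blum, A., Furst, M., Kearns, M., and Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. (2022). Monotone learning. In \emph{Conference on Learning Theory}. arXiv:2202.05246.

Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

Do, H., Nandi, S., Putzel, P., Smyth, P., and Zhong, J. (2022). A joint fairness model with applications to risk predictions for under-represented populations. \emph{Biometrics}. arXiv:2105.04648.

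Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Annals of Statistics} 51.

Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics} 50.

Hanneke, S. and Xu, M. (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.

Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. In \emph{International Conference on Machine Learning}.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Mansour, Y., Mohri, M., Ro, J., Suresh, A. T., and Wu, K. (2021). A theory of multiple-source adaptation with limited target labeled data. In \emph{Artificial Intelligence and Statistics}. arXiv:2007.09762.

Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. \emph{Journal of Machine Learning Research} 23.

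Shalev-Shwartz, S. and Ben-David, S. (2014). \emph{Understanding Machine Learning}. Cambridge University Press.

Shen, J. H., Raji, I. D., and Chen, I. Y. (2024). The data addition dilemma. In \emph{Machine Learning for Healthcare}. arXiv:2408.04154.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Conference on Learning Theory}.

Veness, J., White, M., Bowling, M., and Gy\"orgy, A. (2013). Partition tree weighting. In \emph{Data Compression Conference}.

Viering, T., Mey, A., and Loog, M. (2019). Open problem: monotonicity of learning. In \emph{Conference on Learning Theory}.

Wang, Z., Dai, Z., P\'oczos, B., and Carbonell, J. (2019). Characterizing and avoiding negative transfer. In \emph{Computer Vision and Pattern Recognition}. arXiv:1811.09751.

\endgroup
\end{document}
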